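\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\Inj}{\mathrm{Inj}}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Robust Distribution Learning Without Uniform Convergence}
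\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether robust (agnostic) learnability of a class of distributions is always explained by uniform convergence, as it is for binary classifiers. Minimum distance estimates, Scheff\'e and Le~Cam--Birg\'e tournaments, $\rho$-estimators and penalized likelihood all compare candidates through sums over the sample. We construct a class that is agnostically learnable in total variation from $\widetilde O(1/\eps^2)$ samples, yet for which no choice of such comparisons, at any sample size, lets the true distribution reliably defeat its nearly disjoint rivals. This holds even for uncorrupted data, and it extends to sums over $k$-tuples for every $k$.

We then determine, on countable domains, what uniform convergence does characterize: it is equivalent to robust learnability from a pool of arbitrarily dependent samples. Finally, we show that for classes with locally small covers, learnability, robust learnability and uniform convergence coincide.
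\end{abstract}

\section{Introduction}

In distribution learning, a learner sees independent samples from an unknown distribution and must approximate it in total variation distance, with the help of a known class $\cC$. In the \emph{realizable} setting the unknown distribution belongs to $\cC$. In the \emph{robust}, or \emph{agnostic}, setting it is arbitrary, and the learner competes with its best approximation in $\cC$.

For binary classification, three properties of a class are equivalent: realizable learnability, agnostic learnability and uniform convergence \cite{VC71,BEHW89}. Ben-David, Bie, Kamath and Lechner \cite{BBKL23} showed that the first two differ for distributions. Each member of their class carries a light atom that identifies it, and an adversary can delete that atom. They also asked whether there are more generic ways of designing robust learners.

Their example leaves room for an attractive picture, in which realizable learning can exploit fragile accidents while robust learning always comes from uniform convergence. The general theory of density estimation fits this picture. The minimum distance method \cite{Wol57,Yat85,DL01}, the tournaments of Le~Cam and Birg\'e \cite{LeC73,Bir83,Bir06}, and the $\rho$-estimators developed in search of a universal robust estimator \cite{BBS17,BB18} share one design. Candidates are compared by averaging a test function over the sample, and one proves that the true distribution wins all of its important comparisons simultaneously. The methods differ in their choice of tests. This leads to the following question:
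\begin{quote}
\emph{If a class is robustly learnable, is there always some choice of tests for which this design works?}
\end{quote}

We make two main contributions.
\begin{itemize}
\item We show that the answer is no. Some class that is robustly learnable at nearly the parametric rate admits no such tests, however many samples they are given.
\item We characterize the classes with uniform convergence by a stronger form of robustness, and we prove that they include every learnable class with locally small covers.
\end{itemize}
As in \cite{BBKL23}, all results are information-theoretic.

\subsection{Definitions of Learnability}

Domains $\X$ are countable. We write $U_W$ for the uniform distribution on a finite set $W$, and $\mu(f)$ for the mean of $f$ under $\mu$. In expressions such as $S(f)$ and $\dtv(S,S')$, a sample stands for its empirical distribution. For a family of sets $\cF$, let $d_\cF(p,q)=\sup_{F\in\cF}|p(F)-q(F)|$.

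\begin{definition}[Learnability and robust learnability]
A class $\cC$ is \emph{$\alpha$-robustly learnable} if there are a learner $A$ and a function $n_\cC$ such that, for every distribution $u$, all $\eps,\delta\in(0,1)$ and all $n\ge n_\cC(\eps,\delta)$,
\[
\P_{S\sim u^n}\Big[\dtv(A(S),u)\le\alpha\inf_{p\in\cC}\dtv(u,p)+\eps\Big]\ge1-\delta .
\]
It is \emph{robustly learnable} if this holds for some $\alpha$, and \emph{learnable} if the guarantee is required only for $u\in\cC$.
\end{definition}

Our lower bound applies to a broad notion of comparison by sums.

\begin{definition}[Tournaments]\label{def:tournament}
A \emph{statistic of order $k$} on $\X^n$ is a function
\[
T(x_1,\dots,x_n)=\sum_{a\in[n]^k}f_a(x_{a_1},\dots,x_{a_k}),
\]
where the $f_a:\X^k\to\mathbb R$ are arbitrary. A \emph{$(k,b)$-event} is a Boolean combination of at most $b$ sets $\{T>0\}$ with $T$ of order $k$.

A \emph{tournament of order $k$} for $\cC$ consists of integers $n,b$ and a $(k,b)$-event $\Win_{p,q}\subseteq\X^n$ for each ordered pair $p\neq q$ in $\cC$, with $\Win_{p,q}\cap\Win_{q,p}=\emptyset$. We say that $p$ \emph{beats} $q$ on $S$ if $S\in\Win_{p,q}$. The tournament is \emph{$(\eps,\delta)$-accurate} if every $p\in\cC$, with probability at least $1-\delta$ over $S\sim p^n$, beats all $q\in\cC$ with $\dtv(p,q)>\eps$.
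\end{definition}

An accurate tournament gives a learner: output any member that is not beaten by an $\eps$-far member. Order one already includes Scheff\'e tests, Birg\'e's tests, the tests behind $\rho$-estimators, comparisons of penalized likelihoods \cite{BC91} or other empirical risks, and medians of means \cite{LM20}. The tests may be unbounded, and they may compare $p$ and $q$ through fixed approximations from a sieve.\footnote{Accuracy is what the usual analyses of these methods establish. Some requirement of this kind is needed, since candidates could otherwise memorize the sample. Index the candidates by empirical distributions $Z$ and use the loss $\|Z\|_2^2-2Z(x)$. The empirical risk minimizer is then $Z=S$, so every symmetric learner could be presented as empirical risk minimization.}

Our positive results produce tournaments of a stronger kind, with bounded tests and a margin.

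\begin{definition}[Uniform convergence]\label{def:uc}
A \emph{test family} for $\cC$ is a collection of functions $f_{p,q}=-f_{q,p}:\X\to[-1,1]$, for $p,q\in\cC$. Given $c\in(0,1]$, put
\[
\Phi_p(\mu)=\sup_{q\in\cC}\big[c\,\dtv(p,q)-\mu(f_{p,q})\big].
\]
The class has the \emph{uniform convergence property} if there is a \emph{margin} $c\in(0,1]$ such that, for every $\eps>0$, some test family and some $m$ satisfy $\E_{S\sim p^m}\Phi_p(S)\le\eps$ for all $p\in\cC$.
\end{definition}

This asks only for one-sided convergence, under $p$, of the tests that involve $p$. It covers the familiar situation in which, for each $\eps$, some family $\cF$ of finite VC dimension satisfies
\begin{equation}\label{eq:vc}
d_\cF(p,q)\ge 2c\,\dtv(p,q)-\eps\qquad\text{for all }p,q\in\cC .
\end{equation}
Indeed, take $F$ nearly attaining $d_\cF(p,q)$ and set $f_{p,q}=\operatorname{sign}(p(F)-q(F))\big(\one_F-\frac{p(F)+q(F)}2\big)$. By Markov's inequality, the uniform convergence property gives $(\eps,\delta)$-accurate tournaments of order one for all $\eps,\delta$.

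Finally, we consider a corruption that affects the independence of the data.

\begin{definition}[Robust learnability from pools]
An \emph{$m$-pool} from $p$ is a random multiset $S=S_1\cup\dots\cup S_B$, where $B$ is any positive integer, each $S_i$ has law $p^m$, and the joint law of the $S_i$ is arbitrary. A class $\cC$ is \emph{$\alpha$-robustly learnable from pools} if for all $\eps,\delta\in(0,1)$ there are $m$ and a learner $A$ with the following guarantee. For every $p\in\cC$, every $m$-pool $S$ from $p$, and every random multiset $S'$ of the same size, which may depend on $S$,
\[
\P\big[\dtv(A(S'),p)\le\alpha\,\dtv(S,S')+\eps\big]\ge1-\delta .
\]
\end{definition}

Here $\dtv(S,S')$ is the fraction of points that the adversary replaced. Coupling draws from $u$ with draws from a nearby $p\in\cC$ shows that this notion implies $\alpha$-robust learnability.

\subsection{Results and Techniques}

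Our main result separates robust learnability from every tournament of a given order.

\begin{theorem}[Informal]\label{inf:main}
For every $k$, some class is robustly learnable from $\widetilde O(k/\eps^2)$ samples but has no tournament of order $k$ with any nontrivial accuracy and confidence. In particular, robust learnability does not imply uniform convergence.
\end{theorem}

The order is optimal up to a constant factor. A learner that uses $n$ samples defines a tournament of order $n$, in which the candidate closer to its output wins. At constant accuracy, the tests for our class must therefore read, in a single term, a constant fraction of the number of points needed to learn the class outright.

The construction starts from the identifying atoms of \cite{BBKL23}. An atom is itself a good test, so we replace it with a noisy secret sharing of the distribution's identity among $k+1$ sample points. The shares are unlearnable, so a second, lighter level shares a description of the first, and so on. For the lower bound we show that a sample can be hidden in a \emph{decoy}, a small set that is independent of the secret and lies in the supports of many distant members.

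The next theorem identifies the additional property that uniform convergence provides.

\begin{theorem}[Informal]\label{inf:pools}
A class has the uniform convergence property if and only if it is robustly learnable from pools.
\end{theorem}

The proof uses minimax duality. It shows that there is only one obstruction to good tests: an adversary that looks at a sample from $P$ and names a distant $Q$, in such a way that the pair together with one random sample point does not reveal which of the two is the truth.

Our counterexample has unbounded complexity at every scale. Some local complexity of this kind is unavoidable.

\begin{theorem}[Informal]\label{inf:local}
For classes with locally small covers, learnability, robust learnability and uniform convergence are equivalent.
\end{theorem}

For these classes, an arbitrary learner can thus be replaced by averages of bounded functions of one point. The proof excludes the dual obstruction by bounding the information that the adversary's choice of $Q$ carries about the sample.

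Together with \cite{BBKL23}, our results determine all implications in the chain
\[
\text{condition \eqref{eq:vc}}\ \Rightarrow\ \text{uniform convergence}\ \Rightarrow\ \text{robust learnability}\ \Rightarrow\ \text{learnability}.
\]
\begin{itemize}
\item The middle implication is strict (Theorem~\ref{inf:main}, formal version: Theorem~\ref{thm:main}), as is the last \cite{BBKL23}.
\item Uniform convergence is the same as robust learnability from pools (Theorem~\ref{inf:pools}, formal version: Theorem~\ref{thm:pools}).
\item The last two implications reverse for locally small classes (Theorem~\ref{inf:local}, formal version: Theorem~\ref{thm:local}). The first does not (Proposition~\ref{prop:lines}).
\item Adaptively chosen VC families also fail to learn our class (Theorem~\ref{thm:queries}).
\end{itemize}

\subsection{Related Work}

The limitations of particular estimators are well known. Maximum likelihood can be inconsistent \cite{LeC90}, and minimum contrast estimators can have suboptimal rates \cite{BM93}. Such examples motivated better tests \cite{Bir06,BBS17,BB18}. In computer science, condition \eqref{eq:vc} with a carefully chosen $\cF$ gives optimal learners for many structured classes \cite{CDSS14,Dia16}, and Compton and Li \cite{CL26} recently extended this approach to Hellinger distance. Our lower bound concerns all choices of tests at once, and it is about learnability rather than rates. It does not apply to methods that build candidates from one part of the sample and select among them with another, such as sample compression \cite{ABH20} and the reductions of \cite{BBKL23}. Our own learner is of that type.

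Diakonikolas \cite{Dia16} asked for a complexity measure that characterizes distribution learning. Lechner and Ben-David \cite{LB24} ruled out a broad family of characterizations, including finiteness of the VC dimension of the Yatracos class. Their arguments do not exclude tests that depend on the target accuracy, which we allow. Identifying components were used in \cite{BBKL23} to defeat robust learners, in \cite{LBK25} against adaptive adversaries, and in \cite{BKMS24} against private learners at a fixed accuracy. When learnability is required at every accuracy, privacy is no obstacle \cite{AAB26}.

Learnability without uniform convergence is known in stochastic convex optimization \cite{SSSS10} and in multiclass classification \cite{DS14}. In those problems a loss function is given. In density estimation the tests are the designer's choice, so a separation has to exclude all of them.

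We borrow several standard ideas: additive secret sharing \cite{KGH83}, counting sign patterns as in lower bounds on sign rank \cite{AFR85}, answering statistical queries \cite{Kea98} from a fixed reference distribution, and Hoeffding's use of convexity for averages of dependent sums \cite{Hoe63}. Locally small covers were introduced to private learning in \cite{BKSW19}.

\section{Robust Learnability Does Not Imply Uniform Convergence}\label{sec:main}

\begin{theorem}[Formal version of Theorem~\ref{inf:main}]\label{thm:main}
For every $k\ge1$ there is a class $\cQ$ of finitely supported distributions on a countable domain such that:
\begin{itemize}
\item $\cQ$ is $4$-robustly learnable, by a learner with outputs in $\cQ$, from $O\big(\frac{k}{\eps^2}\log\frac{2}{\eps\delta}\big)$ samples;
\item for all $\eps,\delta\in(0,1)$, no tournament of order $k$ for $\cQ$ is $(\eps,\delta)$-accurate.
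\end{itemize}
\end{theorem}

The class is a union of finite classes $\cQ_m$ on disjoint domains, where $\cQ_m$ defeats all tournaments with $n,b\le m$. Throughout this section,
\[
t=k+1,\qquad m\ge\max\{8,t\},\qquad \gamma=m^{-t}/4 .
\]

\paragraph{Tables.}
Let $G$ be a finite abelian group and $L$ a large integer. The letter $e$ denotes a $t$-element subset of $[L]$. A \emph{row} consists of an index $i\in[L]$ and a \emph{share} in $G$ for every $e\ni i$. A \emph{table} $R=(R_1,\dots,R_L)$ has one row of each index, and $U_R$ is the uniform distribution on its rows.

Given $t$ rows whose indices form a set $e$, let $\dec$ of these rows be the sum of their shares for $e$. If two of the indices coincide, decoding fails. A table $R$ \emph{encodes} $\theta\in G$ if $t$ independent draws from $U_R$ decode to $\theta$ with probability at least $1-2\gamma$.

For $\theta,g\in G$, let
\[
\omega_\theta(g)=\gamma+(1-\gamma)|G|\,\one[g=\theta].
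\]
This function has mean $1$ under $U_G$. For a tuple $z$ of rows with distinct indices, let $W_\theta(z)$ be the product of $\omega_\theta(\dec(\cdot))$ over all $t$-element subsets of $z$. Let $\Pi_\theta$ be the distribution on tables with density $W_\theta$ relative to the uniform distribution. Under $\Pi_\theta$, different sets $e$ have independent shares. The $t$ shares for $e$ are uniform subject to summing to $\theta$ with probability $1-\gamma$, and are uniform otherwise. Any $t-1$ of them are uniform.

The noise $\gamma$ matters. It allows any collection of rows with distinct indices to occur in a table for any secret.

\paragraph{Decoys.}
Let $m\le N\le L$. A \emph{decoy} is a uniformly random tuple $Z=(Z_1,\dots,Z_N)$ of rows with distinct indices. Let $\Pi_\theta(\cdot\mid Z)$ be $\Pi_\theta$ conditioned on the table containing these rows. Let $\Inj\subseteq[N]^m$ be the set of injections $s:[m]\to[N]$, and write $Z_s=(Z_{s(1)},\dots,Z_{s(m)})$. Define a distribution on $\Inj$ by
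\[
\kappa_{Z,\theta}(s)\propto W_\theta(Z_s).
\]
Thus $\kappa_{Z,\theta}$ favors tuples of rows that happen to decode to $\theta$. The next lemma says that such a tuple is nearly a genuine sample from the table, although tests of order $k$ cannot tell which $\theta$ was used to select it.

\begin{lemma}\label{lem:decoy}
For every $G$ and $\xi\in(0,1)$ there are $N\ge m$ and $L\ge N^2/\xi$ with the following properties.
\begin{enumerate}
\item[(a)] With probability at least $1-\xi$ the decoy is \emph{good}: for every $\theta\in G$ and every $(k,m^2)$-event $H\subseteq[N]^m$, we have $|\kappa_{Z,\theta}(H)-U_{\Inj}(H)|\le\xi$.
\item[(b)] Fix $\theta$. Draw a decoy $Z$, and then independently draw $R\sim\Pi_\theta(\cdot\mid Z)$ and $s\sim\kappa_{Z,\theta}$. The law of $(R,Z_s)$ is within total variation distance $\xi$ of the law of $(R',S')$, where $R'\sim\Pi_\theta$ and $S'\sim U_{R'}^m$.
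\item[(c)] For every $\theta$, a table drawn from $\Pi_\theta$ encodes $\theta$ with probability at least $1-\xi$.
\end{enumerate}
\end{lemma}

\paragraph{The class.}
Choose $J$ with $(7/8)^J\le m^{-2}$ and put $\xi=1/(m^2J)$. Define weights
\[
w_j=\tfrac18\big(\tfrac78\big)^{j-1}\quad(1\le j\le J),\qquad w_{J+1}=\big(\tfrac78\big)^J .
\]
Let $G_1=[m]$. For $j=1,\dots,J$, identify the finite set $G_j$ with a cyclic group, and take $N_j,L_j$ from Lemma~\ref{lem:decoy}. Let $D_j$ be the resulting set of rows, and let $G_{j+1}$ be the product of $G_j$ with the resulting set of tables. Put $D_{J+1}=G_{J+1}$. We treat the sets $D_j$, over all $j$ and $m$, as disjoint, and call $D_j$ \emph{level $j$}.

An element $h=(\theta,R^1,\dots,R^J)$ of $G_{J+1}$ is a \emph{history} with \emph{root} $\theta$. Its prefixes are $h_j=(\theta,R^1,\dots,R^{j-1})\in G_j$. It is \emph{valid} if $R^j$ encodes $h_j$ for every $j\le J$. Define
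\[
q_h=\sum_{j=1}^Jw_jU_{R^j}+w_{J+1}\delta_h,\qquad
\cQ_m=\{q_h:h\text{ valid}\},\qquad \cQ=\bigcup_m\cQ_m ,
\]
where $\delta_h$ is the point mass at $h$. The prefix $h_j$ determines $q_h$ on all levels before $j$.

Theorem~\ref{thm:main} is the conjunction of the following two claims.

\begin{claim}\label{claim:upper}
$\cQ$ is $4$-robustly learnable, with outputs in $\cQ$, from $O\big(\frac{k}{\eps^2}\log\frac2{\eps\delta}\big)$ samples.
\end{claim}

\begin{claim}\label{claim:lower}
For all $\eps,\delta\in(0,1)$, no tournament of order $k$ for $\cQ$ is $(\eps,\delta)$-accurate.
\end{claim}

\subsection{Proof of Main Result}

The standard facts used below are stated in Appendix~\ref{app}.

\subsubsection{Proof of Lemma~\ref{lem:decoy}}

\begin{proof}
We first choose $N$ so that (a) holds for every $L\ge N$. We then take $L$ large.

\emph{Part (a).} The values decoded by the $\binom Nt$ subsets of size $t$ of a decoy are independent and uniform in $G$, because they are sums of disjoint collections of uniform shares. For $H\subseteq[N]^m$, let
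\[
Y_\theta(H)=\frac1{|\Inj|}\sum_{s\in H\cap\Inj}W_\theta(Z_s).
\]
This is a function of the decoded values, and its mean is $U_{\Inj}(H)$. Each term lies in $[0,|G|^{\binom mt}]$, and each decoded value affects at most a fraction $\binom mt/\binom Nt$ of the injections. By McDiarmid's inequality,
\[
\P\big[|Y_\theta(H)-U_{\Inj}(H)|>\xi/4\big]\le2\exp\Big(-c_0\tbinom Nt\Big),
\]
where $c_0>0$ depends only on $|G|,m,t,\xi$.

The statistics of order $k$ on $[N]^m$ form a vector space of dimension at most $(mN)^k$. They therefore define at most $(N^m+1)^{(mN)^k}$ sets $\{T>0\}$. As $N\to\infty$, the number of $(k,m^2)$-events is at most
\[
2^{2^{m^2}}(N^m+1)^{m^2(mN)^k}=\exp\big(O(N^k\log N)\big).
\]
Since $t=k+1$, a union bound shows that for large $N$, with probability at least $1-\xi/4$,
\begin{equation}\label{eq:Y}
|Y_\theta(H)-U_{\Inj}(H)|\le\xi/4\quad\text{for all $\theta$ and all $(k,m^2)$-events $H$.}
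\end{equation}
Fix such an $N$, and write $Y_\theta=Y_\theta([N]^m)$. We have $Y_\theta(H)=Y_\theta\,\kappa_{Z,\theta}(H)$, and \eqref{eq:Y} includes the bound $|Y_\theta-1|\le\xi/4$. So \eqref{eq:Y} implies that $Z$ is good. We also obtain $\E(1-Y_\theta)_+\le\xi/2$.

\emph{Part (b).} The triple $(Z,R,s)$ has probability
\[
\P(Z)\,\Pi_\theta(R\mid Z)\,\frac{W_\theta(Z_s)}{|\Inj|\,Y_\theta}.
\]
Deleting the factor $Y_\theta$ gives another probability distribution $\Lambda$, because $\E Y_\theta=1$. The distance between the two is $\E(1-Y_\theta)_+\le\xi/2$.

Let $\iota:[N]\to[L]$ list the indices of $Z$. Under $\Pi_\theta$, the tuple $R_\iota$ of rows with these indices has density $W_\theta$ relative to the uniform distribution. Indeed, a set $e$ that is not contained in the image of $\iota$ contributes at most $t-1$ shares, and these are uniform. So $\Lambda$ is obtained as follows: take $\iota$ and $s$ uniform and $R\sim\Pi_\theta$, all independent, set $Z=R_\iota$, and reweight by $W_\theta(R_{\iota\circ s})/W_\theta(R_\iota)$.

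Before reweighting, $i=\iota\circ s$ is a uniform injection $[m]\to[L]$. Given $i$, the other $N-m$ indices in the image of $\iota$ form a uniform subset $K$ of $[L]\setminus\operatorname{im}(i)$. The weight equals
\[
V_K=\prod_{e\subseteq K\cup\operatorname{im}(i),\ e\cap K\ne\emptyset}\omega_\theta\big(\dec(R_e)\big)^{-1},
\]
where $R_e$ denotes the rows with indices in $e$. Hence the law of $(R,i)$ under $\Lambda$ has density $\E_KV_K$ relative to the product of $\Pi_\theta$ and the uniform distribution on injections.

Fix $i$. Under $\Pi_\theta$ the factors in $V_K$ are independent, have mean $1$, and are at most $1/\gamma$. If $K\cap K'=\emptyset$, then $V_K$ and $V_{K'}$ have no factor in common and are independent. So $\E_KV_K$ has mean $1$ and variance at most
\[
\gamma^{-2\binom Nt}\,\P[K\cap K'\neq\emptyset]\le\gamma^{-2\binom Nt}\frac{N^2}{L-m},
\]
where $K'$ is an independent copy of $K$. This tends to $0$ as $L\to\infty$. A uniform injection is also within distance $m^2/L$ of $m$ independent uniform indices. Since $Z_s=R_i$, part (b) follows for large $L$.

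\emph{Part (c).} The sets $e$ decode incorrectly independently, each with probability at most $\gamma$. Also, $t$ draws repeat an index with probability at most $t^2/L$. The law of large numbers gives (c) for large $L$.
\end{proof}

\subsubsection{Proof of Claim~\ref{claim:upper}}

The idea is that an adversary who wants to hide one level must remove most of the mass of all later levels. That costs several times the weight of the hidden level.

\begin{proof}
Let $\eps'=\eps/9$. The learner draws $n_1=\Theta(t\log(2/\delta)/\eps')$ points and builds a list, starting with one fixed member of $\cQ$.
\begin{itemize}
\item For every $t$ sample points that lie in a common level $D_j$, $j\le J$, of some $\cQ_m$ and decode to some $g\in G_j$, it adds one $q_h\in\cQ_m$ with $h_j=g$, if one exists.
\item For every sample point that is a valid history $h$ in a last level $D_{J+1}$, it adds $q_h$.
\end{itemize}
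It then applies Theorem~\ref{thm:yatracos} to the list, with fresh samples, accuracy $\eps'$ and failure probability $\delta/2$. The list has at most $1+n_1+\binom{n_1}t$ elements. Its logarithmic size is $O(t\log\frac2{\eps\delta})$, which gives the stated sample complexity.

Let $u$ be the unknown distribution. Choose $p=q_h\in\cQ$ with $\eta:=\dtv(u,p)\le\inf_{q\in\cQ}\dtv(u,q)+\eps'$. We show that, with probability at least $1-\delta/2$, the list contains some $q$ with
\begin{equation}\label{eq:list}
\dtv(u,q)\le\tfrac{64}{49}\eta+\tfrac87\eps' .
\end{equation}
The final error is then at most $4\eta+5\eps'\le4\inf_{q\in\cQ}\dtv(u,q)+\eps$.

Let $v=\min(u,p)$ pointwise, a measure of mass $1-\eta$. Let $\tau_j=\sum_{i\ge j}w_i$. Call level $j$ \emph{readable} if $v(D_j)\ge w_j/8$ and $\tau_j\ge\eps'$. Let $j$ be the last readable level, with $j=0$ if there is none.

The levels $i$ with $\tau_i<\eps'$ have total weight less than $\eps'$. Every other level $i>j$ has $v(D_i)<w_i/8$, so it accounts for at least $\frac78w_i$ of the missing mass $\eta$. Therefore
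\begin{equation}\label{eq:tail}
\tau_{j+1}\le\tfrac87\eta+\eps',\qquad\sum_{i>j}v(D_i)\le\tfrac17\eta+\eps' .
\end{equation}
If $j=0$, then $\tau_1=1$ and every distribution satisfies \eqref{eq:list}. Otherwise $v(D_j)\ge w_j/8\ge\tau_j/64\ge\eps'/64$. If $j=J+1$, the sample contains $h$ with probability at least $1-\delta/2$, and $p$ itself is listed.

Suppose that $1\le j\le J$. Let $v_j$ be the normalized restriction of $v$ to $D_j$, so that $v_j\le8U_{R^j}$. Since $R^j$ encodes $h_j$, a group of $t$ draws from $v_j$ fails to decode to $h_j$ with probability at most $8^t\cdot2\gamma\le1/2$. Since $v\le u$, each draw from $u$ can be viewed as a draw from $v_j$ with probability $v(D_j)$. By a Chernoff bound, with probability at least $1-\delta/4$ the sample contains $\lceil\log_2(4/\delta)\rceil$ disjoint groups of $t$ such draws. So some group decodes to $h_j$ with probability at least $1-\delta/2$.

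The corresponding member $q$ of the list agrees with $p$ on all levels before $j$. By \eqref{eq:tail} and $w_j=\tau_{j+1}/7$,
\[
\dtv(u,q)\le1-\sum_{i<j}v(D_i)\le\eta+w_j+\sum_{i>j}v(D_i)
\le\eta+\tfrac17\big(\tfrac87\eta+\eps'\big)+\tfrac17\eta+\eps' .
\]
This is \eqref{eq:list}.
\end{proof}

\subsubsection{Proof of Claim~\ref{claim:lower}}\label{sec:lower}

\begin{proof}
Suppose that a tournament of order $k$, with parameters $n,b$, is $(\eps,\delta)$-accurate. Take $m\ge\max\{n,b,8,t\}$ with $1-1/m>\eps$. We regard the events of the tournament as $(k,m)$-events in $\X^m$ that ignore the last $m-n$ points.

\emph{Different roots are far apart.} Let $h,h'$ be valid histories with different roots, so that $h_j\ne h'_j$ for all $j$. Suppose that their tables at level $j$ share a fraction $y$ of their rows. Every $t$-tuple of shared rows is decoded incorrectly for at least one of the two tables. Hence $y^t\le4\gamma=m^{-t}$. The final atoms also differ, so
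\begin{equation}\label{eq:far}
\dtv(q_h,q_{h'})\ge1-1/m .
\end{equation}

\emph{Two experiments.} In the \emph{ideal experiment} with root $\theta$, we generate $h$ by drawing $R^j\sim\Pi_{h_j}$ for $j=1,\dots,J$, and then draw $S\sim q_h^m$. By Lemma~\ref{lem:decoy}(c), $h$ is valid with probability at least $1-J\xi=1-m^{-2}$.

The \emph{decoy experiment} treats all roots together.
\begin{enumerate}
\item Draw independent decoys $Z^1,\dots,Z^J$, one for each level.
\item For each root $\theta\in[m]$, generate a history $h^\theta$ by drawing its $j$th table from $\Pi_{h^\theta_j}(\cdot\mid Z^j)$, for $j=1,\dots,J$.
\item Draw levels $\sigma(1),\dots,\sigma(m)$ independently according to the weights $w$.
\item For each $\theta$, draw $s^j\sim\kappa_{Z^j,h_j^\theta}$ independently for $j\le J$. Form a sample $S^\theta$ whose $a$th point is $Z^j_{s^j(a)}$ if $\sigma(a)=j\le J$, and is $h^\theta$ if $\sigma(a)=J+1$.
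\end{enumerate}
Fix $\theta$, and reveal the table and the tuple $Z^j_{s^j}$ one level at a time. At step $j$, the secret $h_j^\theta$ is already determined and $Z^j$ is independent of the past. By Lemma~\ref{lem:decoy}(b), this step is within distance $\xi$ of drawing a table from $\Pi_{h^\theta_j}$ together with $m$ independent uniform rows of it. Summing over the levels,
\begin{equation}\label{eq:close}
(h^\theta,S^\theta)\text{ is within distance $m^{-2}$ of the ideal experiment with root $\theta$.}
\end{equation}

\emph{At most one root can win.} Let $\mathcal E$ be the event that all decoys are good, all $m$ histories are valid, and $\sigma$ never takes the value $J+1$. Its complement has probability at most $m^{-2}+2/m+1/m\le4/m$. Condition on any outcome of steps 1--3 in $\mathcal E$. The sets
\[
H_\theta=\bigcap_{\theta'\ne\theta}\Win_{q_{h^\theta},\,q_{h^{\theta'}}}\qquad(\theta\in[m])
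\]
are pairwise disjoint $(k,m^2)$-events.

Step 4 builds the sample from $(s^1,\dots,s^J)$ by a map that does not depend on $\theta$. Its $a$th point depends on $s^j$ only through $s^j(a)$. Consequently, when the other injections are fixed, the set of $s^j\in[N_j]^m$ that put the sample in $H_\theta$ is a $(k,m^2)$-event. Since $Z^j$ is good, replacing the law of $s^j$ by the uniform law on injections changes the probability of $H_\theta$ by at most $\xi$.

After all $J$ replacements we obtain a sample $S^*$ whose law does not depend on $\theta$. Under our conditioning, it follows that
\[
\frac1m\sum_\theta\P[S^\theta\in H_\theta]\le\frac1m\sum_\theta\P[S^*\in H_\theta]+m^{-2}\le\frac1m+m^{-2}.
\]

Call $(h,S)$ a \emph{success} if $h$ is valid and $q_h$ beats, on $S$, every member of $\cQ$ at distance more than $\eps$. By \eqref{eq:far}, on $\mathcal E$ a success of $(h^\theta,S^\theta)$ requires $S^\theta\in H_\theta$. By \eqref{eq:close}, the ideal experiment with a uniform root therefore succeeds with probability at most $5/m+2m^{-2}$. By accuracy, it succeeds with probability at least $(1-m^{-2})(1-\delta)$. This is a contradiction for large $m$.
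\end{proof}

\section{Uniform Convergence Is Equivalent to Robust Learnability from Pools}

We first describe the objects dual to test families. An \emph{$m$-challenge} for $\cC$ is a random triple $(P,S,Q)$, where $P$ and $Q$ take finitely many values in $\cC$, and $S\sim p^m$ conditionally on $P=p$. The rival $Q$ may depend on both $P$ and $S$. Let $X$ be a uniformly chosen point of $S$. The \emph{asymmetry} $\Delta$ of the challenge is the total variation distance between the laws of $(P,Q,X)$ and $(Q,P,X)$.

\begin{theorem}[Formal version of Theorem~\ref{inf:pools}]\label{thm:pools}
For a class $\cC$ on a countable domain, the following are equivalent.
\begin{enumerate}
\item $\cC$ has the uniform convergence property, with some margin $c$.
\item $\cC$ is $\alpha$-robustly learnable from pools, for some $\alpha>0$.
\item There is $K\ge1$ such that, for every $\eps>0$, there is $m$ for which all $m$-challenges satisfy
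\[
\E\,\dtv(P,Q)\le K\Delta+\eps .
\]
\end{enumerate}
In the implications $1\Rightarrow2\Rightarrow3\Rightarrow1$ one may take $\alpha=2/c$, $K=2\alpha+1$ and $c=1/K$, respectively.
\end{theorem}

With Theorem~\ref{thm:main}, this gives a statement about all learners: a class can be robustly learnable from independent data, yet not robustly learnable from pools for any $\alpha$.

We use the following notation here and in the next section. Let $\rho(p,q)=\P[P=p,Q=q]$. Let $\mu_{pq}$ be the law of $X$ given this event, chosen arbitrarily if $\rho(p,q)=0$. Put
\[
\Delta_{pq}=\|\rho(p,q)\mu_{pq}-\rho(q,p)\mu_{qp}\|_1 .
\]
Then $\Delta$ is the sum of $\Delta_{pq}$ over unordered pairs. The triangle inequality gives
\begin{equation}\label{eq:pair}
|\rho(p,q)-\rho(q,p)|\le\Delta_{pq},\qquad
\max\{\rho(p,q),\rho(q,p)\}\,\dtv(\mu_{pq},\mu_{qp})\le\Delta_{pq}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:pools}]
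$1\Rightarrow2$. Take $m$ and a test family with $\E\,\Phi_p\le c\eps\delta/2$ under $p^m$, for every $p$. Each $\Phi_p$ is convex, nonnegative (take $q=p$), and $2$-Lipschitz in total variation. By antisymmetry,
\[
\Phi_p(\mu)+\Phi_q(\mu)\ge2c\,\dtv(p,q)\qquad\text{for every }\mu .
\]
On input $S'$, the learner outputs some $q$ with $\Phi_q(S')\le\inf_{q'}\Phi_{q'}(S')+c\eps$. For an $m$-pool $S$ from $p$, convexity gives $\E\,\Phi_p(S)\le c\eps\delta/2$, whatever the dependence between its parts. So $\Phi_p(S)\le c\eps/2$ with probability at least $1-\delta$. In that case,
\[
2c\,\dtv(p,q)\le2\Phi_p(S')+c\eps\le4\,\dtv(S,S')+2c\eps .
\]

$2\Rightarrow3$. Take $m$ and $A$ for accuracy $\eps/4$ and failure probability $\eps/4$, and fix an $m$-challenge. Let $\bar\mu$ be the law of $X$ given the unordered pair $\{P,Q\}$. A pair $\{p,q\}$ of positive probability, with $p\neq q$, contributes
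\[
\frac{2\rho(p,q)\rho(q,p)}{\rho(p,q)+\rho(q,p)}\,\dtv(\mu_{pq},\mu_{qp})
\]
to $\E\,\dtv(\mu_{PQ},\bar\mu)$. By \eqref{eq:pair}, this expectation is at most $\Delta$.

Given $(P,Q)$, draw $B$ independent samples from the conditional law of $S$, and let $\widetilde S$ be their union. Given only $P=p$, this is an $m$-pool from $p$. Since $\X$ is countable, the law of large numbers gives $\E\,\dtv(\widetilde S,\mu_{PQ})\to0$ as $B\to\infty$.

Let $S'$ be a multiset of size $Bm$, determined by $\{P,Q\}$, whose empirical distribution tends to $\bar\mu$. Then $\E\,\dtv(\widetilde S,S')\le\Delta+o(1)$, so
\[
\E\,\dtv(A(S'),P)\le\alpha\Delta+\eps/2+o(1).
\]
Exchanging $P$ and $Q$ leaves $S'$ unchanged and moves the law of $(P,Q)$ by at most $\Delta$. So $\E\,\dtv(A(S'),Q)$ obeys the same bound with an additional $\Delta$. Adding the two bounds and letting $B\to\infty$ gives $\E\,\dtv(P,Q)\le(2\alpha+1)\Delta+\eps$.

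$3\Rightarrow1$. Let $c=1/K$, and take $m$ from statement 3. The test families form a convex set that is compact in the product topology. The laws $\Gamma$ of $m$-challenges form a convex set. The payoff
\[
\phi(f,\Gamma)=\E_\Gamma\big[c\,\dtv(P,Q)-S(f_{P,Q})\big]
\]
is affine in each argument. It is continuous in $f$, being a uniform limit of affine functions of finitely many coordinates.

Choosing $f_{p,q}$ to be the sign of $\rho(p,q)\mu_{pq}-\rho(q,p)\mu_{qp}$ gives $\phi(f,\Gamma)=c\,\E\,\dtv(P,Q)-\Delta\le\eps$. By the minimax theorem, a single family $f$ has $\phi(f,\Gamma)\le\eps$ for every $\Gamma$.

Fix $p$ and a finite set $\cC_0\subseteq\cC$ containing $p$. Consider the challenge in which $P=p$ and $Q$ maximizes $c\,\dtv(p,q)-S(f_{p,q})$ over $q\in\cC_0$. It shows that the expected maximum is at most $\eps$. There are only countably many samples, so one countable subset of $\cC$ gives the supremum $\Phi_p(S)$ for all $S$. Monotone convergence now yields $\E\,\Phi_p(S)\le\eps$.
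\end{proof}

\section{Learnability Implies Uniform Convergence for Locally Small Classes}

Call $\cC$ \emph{locally small}, with radius $r\in(0,1]$, if for every $\xi>0$ there is a finite bound $\ell(\xi)$ on the size of any subset of $\cC$ whose pairwise distances lie in $(\xi,r]$. Examples include totally bounded classes and classes whose members are separated by a fixed positive distance. The condition does not restrict the number of distant members, and it does not imply learnability.

\begin{theorem}[Formal version of Theorem~\ref{inf:local}]\label{thm:local}
Let $\cC$ be a locally small class with radius $r$ on a countable domain. If $\cC$ can be learned in the realizable case to error $r/2$, with probability $3/4$, from $n\ge1$ samples, then it has the uniform convergence property with margin $1/(33n)$.

Consequently, for locally small classes, learnability, robust learnability, robust learnability from pools and the uniform convergence property are equivalent.
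\end{theorem}

The main step concerns classes whose members can be identified up to a short list.

\begin{lemma}\label{lem:list}
Let $\cN$ be a class, and let $\cL$ map $\X^n$ to subsets of $\cN$ of size at most $\ell$. Suppose that $\P_{Y\sim p^n}[p\in\cL(Y)]\ge3/4$ for every $p\in\cN$. If $m\ge48n$ is a multiple of $n$, then every $m$-challenge for $\cN$ satisfies
\[
\E\,\dtv(P,Q)\le33n\Delta+13\sqrt{\frac{n+\ln\ell}{m}} .
\]
\end{lemma}

Here is the idea. Suppose that naming the rival takes $I$ nats. This information is spread over $m$ points, so it changes the law of $n$ points by only about $nI/m$ nats. If the challenge is nearly symmetric, a sample from $q$ then puts $p$ on the list with probability at least about $e^{-O(n+nI/m)}$. But $q$ has about $e^I$ such partners $p$, and the list is short. So $I$ is small, and the sample points remain typical of both $p$ and $q$.

\begin{proof}
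Randomly permuting $S$ changes neither side of the inequality, so assume that $S$ is exchangeable given $(P,Q)$. Let $\pi$ be the law of $P$. When $\rho(p,q)>0$, let $\lambda_{pq}$ be the conditional law of the first $n$ points, and put
\[
I(p,q)=\ln\frac{\pi(p)}{\rho(p,q)}\ge0 .
\]
The conditional law of $S$ is pointwise at most $e^{I(p,q)}p^m$, so its divergence from $p^m$ is at most $I(p,q)$. Apply \eqref{eq:chain} to single points, to blocks of $n$ points, and then within one block. This gives
\begin{equation}\label{eq:kl}
\KL(\mu_{pq}\|p)\le\frac{I(p,q)}m,\qquad
\KL(\lambda_{pq}\|\mu_{pq}^n)\le\KL(\lambda_{pq}\|p^n)\le\frac{nI(p,q)}m .
\end{equation}

An unordered pair $\{p,q\}$, with $p\ne q$ and mass $M=\rho(p,q)+\rho(q,p)>0$, contributes $M\dtv(p,q)$ to $\E\,\dtv(P,Q)$. Write $\rho_{\min}=\min\{\rho(p,q),\rho(q,p)\}$. We divide these pairs into three types.

\emph{Type 1: $\Delta_{pq}>\rho_{\min}/(16n)$.} By \eqref{eq:pair}, such a pair has $M\le2\rho_{\min}+\Delta_{pq}\le33n\Delta_{pq}$.

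For every other pair, \eqref{eq:pair} gives
\begin{equation}\label{eq:balanced}
M\le3\rho_{\min},\qquad\dtv(\mu_{pq},\mu_{qp})\le\frac1{16n}.
\end{equation}
Name its members so that $I(p,q)\le I(q,p)$, and write $I=I(q,p)$.

\emph{Type 2: the remaining pairs with $\lambda_{pq}[p\in\cL]<1/2$.} Split $S$ into $m/n$ blocks, and let $F$ be the fraction of blocks whose list contains $P$. Given $P$, the variable $F$ has mean at least $3/4$ and variance at most $n/(4m)$. The same bounds hold for $\E[F\mid P,Q]=\lambda_{PQ}[P\in\cL]$. By Chebyshev's inequality, the latter is below $1/2$ with probability at most $4n/m$. By \eqref{eq:balanced}, pairs of type 2 have total mass at most $12n/m$.

\emph{Type 3: all other pairs.} Fix one, and draw $Y=(Y_1,\dots,Y_n)\sim\lambda_{pq}$. Let $E=\{x:\mu_{pq}(x)\le2\mu_{qp}(x)\}$. By \eqref{eq:balanced}, $\mu_{pq}(\X\setminus E)\le1/(8n)$. So all $Y_i$ lie in $E$ with probability at least $7/8$. Define
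\[
V=\Big(\ln\frac{\lambda_{pq}(Y)}{\mu_{pq}^n(Y)}\Big)_++\sum_{i:\,Y_i\in E}\Big(\ln\frac{\mu_{qp}(Y_i)}{q(Y_i)}\Big)_+ .
\]
By \eqref{eq:kl}, \eqref{eq:plus} and the definition of $E$,
\[
\E V\le\Big(\frac{nI}m+1\Big)+2n\Big(\frac Im+1\Big)\le3n\Big(\frac Im+1\Big).
\]
So $V\le24n(I/m+1)\le I/2+24n$ with probability at least $7/8$. With probability at least $1/4$, this bound holds, all $Y_i$ lie in $E$, and $p\in\cL(Y)$. For each such $Y$,
\[
\frac{\lambda_{pq}(Y)}{q^n(Y)}
=\frac{\lambda_{pq}(Y)}{\mu_{pq}^n(Y)}\prod_{i=1}^n\frac{\mu_{pq}(Y_i)}{\mu_{qp}(Y_i)}\prod_{i=1}^n\frac{\mu_{qp}(Y_i)}{q(Y_i)}
\le2^ne^V\le e^{I/2+25n}.
\]
Hence $q^n[p\in\cL]\ge\frac14e^{-I/2-25n}$. Also $\pi(q)=\rho(q,p)e^I\ge Me^I/3$. Summing over the pairs of type 3,
\[
\sum_{\text{type }3}Me^{I/2}\le12e^{25n}\sum_q\pi(q)\sum_pq^n[p\in\cL]\le12\,\ell\,e^{25n}.
\]

Let $\tilde I$ equal $I$ when $\{P,Q\}$ has type 3, and $0$ otherwise. Then $\E e^{\tilde I/2}\le13\ell e^{25n}$, so Jensen's inequality gives $\E\tilde I\le50n+2\ln(13\ell)$. By Pinsker's inequality and \eqref{eq:kl}, a pair of type 3 satisfies
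\[
\dtv(p,q)\le\sqrt{2I/m}+\dtv(\mu_{pq},\mu_{qp}).
\]
By \eqref{eq:pair}, these pairs together contribute at most $\sqrt{2\E\tilde I/m}+\sum_{\text{type }3}2\Delta_{pq}$.

Adding the three types gives
\[
\E\,\dtv(P,Q)\le33n\Delta+\frac{12n}m+\sqrt{\frac{100n+4\ln(13\ell)}m}.
\]
Since $m\ge48n$, the last two terms sum to at most $13\sqrt{(n+\ln\ell)/m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
We verify statement 3 of Theorem~\ref{thm:pools} with $K=33n$. Given $\xi>0$, let $\cN\subseteq\cC$ be a maximal set with pairwise distances greater than $\xi$. For each $p\in\cC$ choose $\bar p\in\cN$ within distance $\xi$. If $A$ is the given learner, let $\cL(Y)$ consist of the members of $\cN$ within distance $r/2$ of $A(Y)$. This list satisfies the hypothesis of Lemma~\ref{lem:list} with $\ell=\ell(\xi)$. Note that $n$ does not depend on $\xi$.

Let $m\geq 48n$ be a multiple of $n$, and let $(P,S,Q)$ be an $m$-challenge for $\cC$ with asymmetry $\Delta$. Apply an optimal coupling of $P$ and $\bar P$ independently to each point of $S$, and call the result $\bar S$. Then $(\bar P,\bar S,\bar Q)$ is an $m$-challenge for $\cN$. Each point changes with probability at most $\xi$, so its asymmetry is at most $\Delta+2\xi$. By the lemma,
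\[
\E\,\dtv(P,Q)\le33n\Delta+(66n+2)\xi+13\sqrt{\frac{n+\ln\ell(\xi)}m}.
\]
Taking first $\xi$ small and then $m$ large makes the last two terms sum to at most $\eps$.

The equivalences follow because uniform convergence implies robust learnability from pools, which implies robust learnability, which implies learnability.
\end{proof}

\section{Implications for Minimum Distance Estimation}

The minimum distance method uses one family of test sets for the entire class. Theorem~\ref{thm:local} cannot be strengthened to provide such a family.

\begin{proposition}\label{prop:lines}
There is a learnable class, with pairwise distances at least $1/2$, that has the following property. For every family $\cF$ of finite VC dimension, there are members $p,q$ with disjoint supports and $d_\cF(p,q)$ arbitrarily small.
\end{proposition}

\begin{proof}
For each $N\ge1$, identify the field $\mathbb F$ of order $2^N$ with $\{0,1\}^N$, and use a separate domain $\mathbb F^2\times[N]\times\{0,1\}$. For $a,b\in\mathbb F$ and $y\in\{0,1\}$, let $p_{a,b,y}$ be uniform on the points $((x,ax+b),i,a_i\oplus y)$, where $x\in\mathbb F$ and $i\in[N]$. Distinct members are at distance at least $1/2$. Two sample points with different $x$ determine $(a,b,y)$, so the class is learnable.

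The distributions $p_{a,b,0}$ and $p_{a,b,1}$ have disjoint supports. For uniform $a,b,x$, the point $z=(x,ax+b)$ is independent of $a$. If $\cF$ has VC dimension at most $d$, then convexity and the Rademacher bound give
\[
\E\,d_\cF(p_{a,b,0},p_{a,b,1})\le\E\sup_{F\in\cF}\Big|\frac1N\sum_{i=1}^N(-1)^{a_i}\big(\one_F(z,i,0)-\one_F(z,i,1)\big)\Big|=O\big(\sqrt{d/N}\big).
\]
Now let $N\to\infty$.
\end{proof}

One might instead choose the families adaptively. In a \emph{$(d,\tau)$-query}, the learner names a family $\cF$ of VC dimension at most $d$, possibly infinite. An oracle returns some distribution $\hat p$ with $d_\cF(\hat p,p)\le\tau$. The class of Section~\ref{sec:main} defeats such learners as well.

\begin{theorem}\label{thm:queries}
Let $\cQ$ be the class of Theorem~\ref{thm:main}. Fix integers $d,r\ge1$ and reals $\tau,\zeta>0$. For every randomized learner whose only access to $p$ is through $r$ adaptive $(d,\tau)$-queries, there are $p\in\cQ$ and a valid oracle for which the output is within distance $1/3$ of $p$ with probability at most $\zeta$.
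\end{theorem}

\begin{proof}
Consider $\cQ_m$, and let $u=\sum_{j\le J+1}w_jU_{D_j}$. We first show that, for each fixed $\cF$ of VC dimension at most $d$ and each root, the ideal experiment of Section~\ref{sec:lower} satisfies
\begin{equation}\label{eq:pseudo}
\E\,d_\cF(q_h,u)=O\big(\sqrt{d/m}\big).
\end{equation}
By \eqref{eq:close}, it suffices to prove this for the corresponding pair $(h,S)$ in the decoy experiment. There, \eqref{eq:close} and the VC inequality give $\E\,d_\cF(q_h,S)=O(\sqrt{d/m})$. Let $\bar S$ be the expected empirical distribution of $S$ given $h$ and the decoys. By convexity, $\E\,d_\cF(q_h,\bar S)$ obeys the same bound.

Let $z=\sum_{j\le J}w_jU_{Z^j}+w_{J+1}U_{D_{J+1}}$. Every condition on a single coordinate $s(a)$ is a $(k,1)$-event. So if all decoys are good, which has probability at least $1-m^{-2}$, then $\dtv(\bar S,z)\le\xi+w_{J+1}\le2m^{-2}$. Finally, $Z^j$ consists of $N_j\ge m$ independent draws from $U_{D_j}$, conditioned on an event of probability at least $1-N_j^2/L_j\ge1-\xi$. Hence $\E\,d_\cF(z,u)=O(\sqrt{d/m})$, and \eqref{eq:pseudo} follows.

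Let the oracle answer $u$ whenever that answer is valid, and $p$ otherwise. Fix the learner's coins. When all answers are $u$, it asks a fixed sequence of queries and returns a fixed output. Draw $h$ from the ideal experiment with a uniform root. By \eqref{eq:pseudo} and Markov's inequality, the run on $q_h$ follows this sequence except with probability $O(r\sqrt{d/m}/\tau)$.

By \eqref{eq:far}, all valid histories $h$ with $q_h$ within distance $1/3$ of the fixed output have the same root. Conditionally on $h$ being valid, the learner therefore succeeds with probability at most
\[
\frac{1/m+O\big(r\sqrt{d/m}/\tau\big)}{1-m^{-2}} .
\]
Averaging over the coins and taking $m$ large completes the proof.
\end{proof}

\section{Conclusions}

Realizable learnability, robust learnability and uniform convergence coincide for binary classification, but they are three different properties of distribution classes. Uniform convergence corresponds to robustness against both contamination and dependence, and the three properties merge again for locally small classes. Our counterexample is highly artificial, and we do not know whether a classical statistical model behaves in the same way. We also leave open whether the margin in Theorem~\ref{thm:local} can be made to depend only on the robustness factor of the class.

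\appendix

\section{Additional Preliminaries}\label{app}

\begin{theorem}[Selection from a finite list \cite{Yat85,DL01}]\label{thm:yatracos}
Given distributions $q_1,\dots,q_M$ and $O(\log(2M/\delta)/\eps^2)$ samples from any distribution $u$, one can select $q_i$ such that $\dtv(u,q_i)\le3\min_j\dtv(u,q_j)+\eps$ with probability at least $1-\delta$.
\end{theorem}

\paragraph{McDiarmid's inequality \cite{DL01}.}
Let $Y$ be a function of $M$ independent variables that changes by at most $a$ when one variable changes. Then $\P[|Y-\E Y|>y]\le2\exp(-2y^2/(Ma^2))$.

\paragraph{VC classes \cite{DL01}.}
As $T$ ranges over a $d$-dimensional space of real functions, the sets $\{T>0\}$ have VC dimension at most $d$. A family $\cF$ of VC dimension at most $d$, where $d\ge1$, has at most $(M+1)^d$ traces on $M$ points. For an absolute constant $C$, every distribution $p$ and all points $x_1,\dots,x_m$, it satisfies
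\[
\E_{S\sim p^m}\,d_\cF(S,p)\le C\sqrt{d/m},\qquad
\E\sup_{F\in\cF}\Big|\frac1m\sum_{i=1}^m\sigma_i\one_F(x_i)\Big|\le C\sqrt{d/m},
\]
where the $\sigma_i$ are independent uniform signs.

\paragraph{Minimax theorem \cite{Fan53}.}
Let $\mathcal A$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal B$ be a convex set. If $\phi:\mathcal A\times\mathcal B\to\mathbb R$ is affine in each argument and continuous in the first, then $\min_{\mathcal A}\sup_{\mathcal B}\phi=\sup_{\mathcal B}\min_{\mathcal A}\phi$.

\paragraph{Relative entropy.}
Pinsker's inequality states that $\dtv(\mu,\nu)\le\sqrt{\KL(\mu\|\nu)/2}$. If $\lambda$ is a distribution on a finite product of spaces, with marginals $\lambda_i$, then
\begin{equation}\label{eq:chain}
\KL\Big(\lambda\,\Big\|\,\prod_i\nu_i\Big)=\KL\Big(\lambda\,\Big\|\,\prod_i\lambda_i\Big)+\sum_i\KL(\lambda_i\|\nu_i).
\end{equation}
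Finally, since $\mu(x)\ln(\nu(x)/\mu(x))\le\nu(x)$ for every $x$,
\begin{equation}\label{eq:plus}
\E_{X\sim\mu}\Big(\ln\frac{\mu(X)}{\nu(X)}\Big)_+\le\KL(\mu\|\nu)+1 .
\end{equation}

\end{document}
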